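# One Multi-matching for Every Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained multi-matchings whose valuations are uncertain when the allocation is made. Robust optimization requires the designer to choose a radius, and CVaR optimization a risk level. An allocation that is optimal for one choice can score zero under another. We ask whether a single allocation can be near-optimal for every choice. For utilitarian welfare it can, provided partial allocations can be completed, and one maximum-weight computation finds it. With independent Bernoulli valuations, twice its welfare stochastically dominates the welfare of every other allocation. With a ball truncated by nonnegativity, it is within √2 of optimal at every radius. Both constants are best possible. In the Bernoulli model, any ratio below 2 requires a menu of logarithmically many allocations. We characterize the one-parameter noise models that admit a constant ratio. Group egalitarian welfare admits no constant ratio, although fractional allocations achieve a tight logarithmic one over truncated balls.

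## 1 Introduction

A conference assigns reviewers to papers before it learns which reviews will be useful. Lobo, Payan, Cousins and Zick [16] model this and similar tasks as constrained multi-matching with predicted valuations. They optimize either worst-case welfare over an uncertainty set or the conditional value at risk (CVaR) of welfare.

Each approach has a parameter that the data do not determine. The experiments in [16] use risk level 0.01 for CVaR and a 70% confidence set for robust optimization. Other designers would choose differently, and members of one committee may disagree. The choice matters: an allocation can be optimal at one level and score zero at another (Example 2.2). We therefore ask:

> *Must the designer choose a risk level at all, or is one allocation approximately optimal for all levels at once?*

Nonnegative valuations single out a candidate. In each model below, every allocation scores zero beyond some degree of caution. Only an allocation that postpones this point as long as possible can compete at all levels. Such an allocation is selected by an extreme event alone, yet for utilitarian welfare it turns out to be good at every level.

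### 1.1 Our Contributions

We find the optimal simultaneous ratio for three uncertainty models from [16]. It is 2 for independent Bernoulli valuations, 2 for a cross-entropy uncertainty set, and $\sqrt2\,\sigma_{\max}/\sigma_{\min}$ for a truncated axis-parallel ellipsoid (Propositions 4.1, 3.2 and 3.1). The Bernoulli guarantee is first-order stochastic dominance, so it covers all percentiles as well as all CVaR levels. It needs no sampling.

The Bernoulli constant is a threshold. One allocation achieves ratio 2, whereas any fixed ratio in $(1,2)$ requires $\Theta(\log N)$ allocations in the worst case, where $N$ is the largest size of an allocation (Proposition 4.2). Even when the level is known, approximating the optimal percentile within a factor below 3/2 is NP-hard (Proposition 4.3).

A general one-parameter noise model admits a constant ratio exactly when its instances with two agents and two items do (Proposition 4.4). Gaussian noise censored at zero passes this test, and uniform noise fails it.

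Fairness changes the answer. With two groups, no integer allocation has a constant ratio for egalitarian welfare (Propositions 3.3 and 4.6). For fractional allocations and a truncated ball, the optimal ratio is logarithmic for both objectives (Proposition 3.4).

### 1.2 Related work

Algorithms for risk-averse combinatorial optimization usually take the risk parameter or utility function as input [14, 15, 18, 23]. So do the reviewer assignment methods of [6, 16]. Chassein and Goerigk treat an unknown radius, either by listing an optimal solution for every radius [4] or by optimizing an average over radii [5]. Maximizing the tolerable uncertainty is the rule of info-gap theory [1]. Guarantees for all risk-averse utilities at once are known for auction revenue [2, 22]. We know of no earlier constant-factor guarantee for matchings across all risk levels or radii.

The closest result is deterministic. Hassin and Rubinstein [11] show that a matching maximizing the sum of squared weights approximates the best total weight of $k$ edges within $\sqrt2$, for all $k$ at once. See [12, 17] for extensions. Our rule for the ball is theirs, with a different guarantee, and our proof resembles the duality proof in [17].

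We also use the exchange structure of $b$-matchings [7]. Comparing numbers of successes through hazards goes back to Pledger and Proschan [19]. Geometric bucketing and averaging are standard in simultaneous approximation [9, 10].

## 2 Resource Allocation with an Unknown Risk Level

Table 1 collects the optimal worst-case ratios, in the notation of this section.

**Table 1.** Best ratio achievable by one allocation at all levels.

| Model | Edge weight $h_e$ | Utilitarian | Egalitarian |
|---|---|---|---|
| Bernoulli, percentile or CVaR | $-\ln(1-p_e)$ | $2$ | $\Omega(N)$ |
| Cross-entropy set | $(\ln\frac{p_e}{1-p_e})_+$ | $2$ | $\Omega(N)$ |
| Truncated ball | $\bar v_e^2$ | $\sqrt2$ | $\Omega(\sqrt N)$ |
| Truncated ball, fractional | – | $\Theta(\log nm)$ | $\Theta(\log nm)$ |

### 2.1 Resource Allocation

There are $n$ agents, $m$ items, and a set $E$ of admissible agent–item pairs, called *edges*. As in reviewer assignment, an edge can be used at most once. Each agent and item has integer lower and upper bounds on its degree. The family $\mathcal A$ of *allocations* consists of the edge sets obeying all bounds, and $N=\max_{A\in\mathcal A}|A|$. A *partial allocation* need only obey the upper bounds. We assume the following throughout.

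**Assumption 2.1 (Completability).** Every partial allocation is contained in an allocation.

This holds when there are no lower bounds. It also holds when each paper needs exactly $\kappa$ reviews, each reviewer accepts between $0$ and $\psi$ papers, and each paper has at least $\kappa+n\kappa/\psi$ admissible reviewers. At most $n\kappa/\psi$ reviewers are then full, so a missing review can always be supplied.

For valuations $v\in\mathbb R_{\ge0}^E$, *utilitarian welfare* (USW) is $S_A=\sum_{e\in A}v_e$. The agents are partitioned into groups, and $A_G$ denotes the edges of $A$ at group $G$. *Group egalitarian welfare* (GESW) is $\min_G S_{A_G}/|G|$.

### 2.2 Universal Allocations

The *robust welfare* of an allocation is its minimum welfare over an uncertainty set. For a random variable $X$ and $\alpha\in(0,1)$, the percentile and the CVaR [20] are

$$\nu_\alpha[X]=\inf\{t:\Pr[X\le t]\ge\alpha\},\qquad \operatorname{CVaR}_\alpha[X]=\frac1\alpha\int_0^\alpha\nu_s[X]\,ds .$$

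Each of these notions gives a family of objectives $F_\theta$, indexed by a radius or risk level $\theta$. A *menu* $\mathcal M\subseteq\mathcal A$ is **$\rho$-universal** if

$$\rho\max_{A\in\mathcal M}F_\theta(A)\ \ge\ \max_{B\in\mathcal A}F_\theta(B)\qquad\text{for every }\theta .$$

An allocation $A$ is $\rho$-universal, or *has ratio* $\rho$, if the menu $\{A\}$ is $\rho$-universal.

Write $X\preceq_1Y$ if $\nu_\alpha[X]\le\nu_\alpha[Y]$ for all $\alpha$. This is first-order stochastic dominance. Write $X\preceq_2Y$ for the corresponding comparison of CVaR. It is equivalent to $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all increasing concave $f$. The first order implies the second, and both are preserved by independent sums and by mixtures [21, Chapters 1 and 4].

**Example 2.2 (The Path Instance).** Take two agents and two items, with unit capacities, no lower bounds, and three edges forming a path. The maximal allocations are the middle edge alone and the two outer edges together.

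Let the values be independent Bernoulli variables, with success probability 0.99 in the middle and 0.8 outside. The outer edges maximize expected welfare, but both fail with probability 0.04, so their $\operatorname{CVaR}_{0.04}$ is zero. The middle edge has $\operatorname{CVaR}_{0.04}=0.75$. The expectation maximizer therefore has no finite ratio.

Our constant ratios all come from one lemma. It says that the weight of an optimal allocation can be cut into pieces, two per edge, and reassembled to cover any rival. Write $h(A)=\sum_{e\in A}h_e$.

**Lemma 2.3 (Splitting).** *Let $h\in\mathbb R_{\ge0}^E$, let $A$ maximize $h$ over $\mathcal A$, and let $B\in\mathcal A$. There is a finite set $J$ of pieces with masses $y_j\ge0$ such that:*

1. *$J$ is partitioned into two-element sets $J_e$, $e\in A$, with $y(J_e)=h_e$.*
2. *There are disjoint sets $J'_f\subseteq J$, $f\in B$, with $|J'_f|\le2$ and $y(J'_f)\ge h_f$.*

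All proofs are in Appendix B.

## 3 Robust Welfare at Every Radius

**Scope.** We consider a single uncertainty set for all edges, of one of two forms used in [16]. The *truncated ellipsoid*, with center $\bar v\ge0$ and scales $\sigma_e>0$, is

$$\mathcal V_r=\Big\{v\ge0:\ \sum_e (v_e-\bar v_e)^2/\sigma_e^2\le r^2\Big\}.$$

It is a *truncated ball* when all $\sigma_e=1$. For predicted probabilities $p_e\in(0,1)$, the *cross-entropy set* is

$$\mathcal C_\Gamma=\Big\{v\in[0,1]^E:\ -\sum_e\big(v_e\ln p_e+(1-v_e)\ln(1-p_e)\big)\le\Gamma\Big\},$$

where $\Gamma$ ranges over the values for which the set is nonempty.

### 3.1 Universal Allocation for Utilitarian Welfare

For an ellipsoid, the right weight is the squared signal-to-noise ratio.

**Proposition 3.1 (USW with Ellipsoidal Uncertainty).** *Let $h_e=(\bar v_e/\sigma_e)^2$. Every maximizer of $h$ is $(\sqrt2\,\sigma_{\max}/\sigma_{\min})$-universal for robust USW over the sets $\mathcal V_r$. No other allocation has a finite ratio. The constant is best possible for every $\sigma_{\min}\le\sigma_{\max}$.*

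For a cross-entropy set, it is the positive part of the log-odds.

**Proposition 3.2 (USW with Cross-Entropy Uncertainty).** *Let $h_e=(\ln\frac{p_e}{1-p_e})_+$. Every maximizer of $h$ is 2-universal for robust USW over the sets $\mathcal C_\Gamma$. No other allocation has a finite ratio, and the constant is best possible.*

In both cases, one minimum-cost flow computation produces the allocation.

### 3.2 Universal Allocation for Group Egalitarian Welfare

Under GESW, the group most in need of items can change with the radius.

**Proposition 3.3 (Integer GESW).** *For every even $k$, there are instances with two groups and $k+1$ items in which every allocation has ratio at least $\sqrt k/2$ over truncated balls. For cross-entropy sets the bound is $k/2$.*

The robust algorithms of [16] output fractional allocations. We therefore also consider replacing $\mathcal A$ by its convex hull, both for our allocation and for its rivals. This lowers the worst-case ratio for GESW and raises it for USW.

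**Proposition 3.4 (Fractional Allocations).** *Over truncated balls, robust USW and robust GESW each admit an $O(\log nm)$-universal fractional allocation, for any number of groups. Some instances with one agent require ratio $\Omega(\log m)$.*

## 4 Stochastic Welfare at Every Risk Level

In this section the valuations are independent and $\Pr[v_e=0]>0$. The *hazard* of an edge is $h_e=-\ln\Pr[v_e=0]$. A *hazard allocation* is a maximizer of $h$ over $\mathcal A$.

Both $\nu_\alpha[S_A]$ and $\operatorname{CVaR}_\alpha[S_A]$ are positive exactly when $\alpha>e^{-h(A)}$. Hence **only hazard allocations can have a finite ratio for USW**.

### 4.1 Universal Allocation for Utilitarian Welfare

We begin with $v_e\sim\operatorname{Bernoulli}(p_e)$, $p_e<1$, as in the logistic model of [16].

**Proposition 4.1 (Dominance of the Hazard Allocation).** *Let $A$ be a hazard allocation and let $B\in\mathcal A$.*

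*(a) $S_B\preceq_1 2S_A$.*

*(b) If all $p_e\le\bar p$, then $S_B\preceq_2\dfrac{2}{1+\sqrt{1-\bar p}}\,S_A$.*

*The constant in (b) is the optimal worst-case ratio for CVaR for every $\bar p\in(0,1)$. Without a bound on the probabilities, 2 is optimal for both percentiles and CVaR.*

For example, if no probability exceeds 3/4, the hazard allocation earns at least three quarters of the optimal CVaR at every level.

Part (a) also survives a common shock. Suppose the values are independent conditional on a random factor that multiplies all hazards. The hazard allocation does not depend on this factor, and dominance is preserved by mixtures.

One might hope to improve on 2 by offering a few allocations, such as the hazard allocation together with the expectation maximizer. No bounded number suffices.

**Proposition 4.2 (Menus below Ratio 2).** *Fix $1<\rho<2$. For percentiles or CVaR of USW with Bernoulli valuations, the worst-case size of a smallest $\rho$-universal menu is $\Theta(\log N)$, with constants depending on $\rho$.*

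Knowing the level does not make exact optimization tractable.

**Proposition 4.3 (Hardness at One Level).** *With Bernoulli valuations and $\alpha$ part of the input, maximizing $\operatorname{CVaR}_\alpha[S_A]$ is NP-hard. So is approximating $\max_A\nu_\alpha[S_A]$ within any factor below $3/2$. Both statements hold with unit capacities and no lower bounds.*

### 4.2 Universal Allocation for General Noise Models

A *noise model* is a family $(X_h)_{h\ge0}$ of nonnegative integrable random variables with $\Pr[X_h=0]=e^{-h}$, stochastically increasing and continuous in distribution in $h$. An instance assigns each edge a law from the family.

Fix $\preceq$ to be $\preceq_1$ for percentiles or $\preceq_2$ for CVaR. Let $c_1,c_2\in[1,\infty]$ be the least constants such that, for all $y,z\ge0$ and independent summands,

$$X_{y+z}\preceq c_1(X_y+X'_z),\qquad X_y+X'_z\preceq c_2X_{y+z}.$$

**Proposition 4.4 (The Two-Agent Test).** *In every instance, hazard allocations are $c_1c_2$-universal for USW. Conversely, if every path instance has a $\rho$-universal allocation, then $c_1,c_2\le\rho$. Thus ratio $\rho$ on instances with two agents and two items implies ratio $\rho^2$ on all instances.*

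**Corollary 4.5 (Gaussian and Uniform Noise).** *If $v_e=(\bar v_e+\sigma Z_e)_+$ with independent standard Gaussians $Z_e$, every maximizer of $-\sum_{e\in A}\ln\Phi(-\bar v_e/\sigma)$ is 2-universal for percentiles and CVaR. No ratio below $\sqrt2$ is possible in general. The model $X_h=(U-e^{-h})_+$, with $U$ uniform on $[0,1]$, admits no constant ratio.*

### 4.3 Universal Allocation for Group Egalitarian Welfare

For GESW, a logarithmic menu is needed at every constant ratio.

**Proposition 4.6 (Menus for GESW).** *For all $\rho\ge1$ and $N\ge2$, some Bernoulli instance with two groups requires more than $\log(N/2)/\log\lceil2\rho\rceil$ allocations in any $\rho$-universal menu, for percentiles or CVaR of GESW. In particular, the worst-case ratio of one allocation is $\Omega(N)$.*

The obstacle lies entirely in how capacity is divided between groups.

**Corollary 4.7 (Fixed Quotas).** *Suppose each item's capacity is divided among the groups in advance, giving one completable Bernoulli instance per group. The union of their hazard allocations is 2-universal among allocations respecting the quotas. This holds for percentiles and CVaR of every monotone, positively homogeneous function of the group utilities, including GESW.*

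## 5 Conclusion

In the main models studied here, a utilitarian designer who accepts a small constant factor need not select a risk level. The allocation that is hardest to reduce to zero serves all levels, and we determined how well it does. An egalitarian designer who needs an integer allocation cannot avoid the choice, because the fair division of capacity depends on it.

## A Limitations

Completability cannot simply be dropped. A cycle of length $2k$ with exact unit demands has only two allocations. Give one a single edge of probability $1-4^{-k}$ and zeros elsewhere, and give the other probability $1/2$ throughout. The first is the only hazard allocation, and its ratio is $\Omega(k)$.

Propositions 3.1 and 3.2 concern one joint uncertainty set. They do not cover non-diagonal ellipsoids or the products of per-group sets used in the experiments of [16]. For censored Gaussian noise, we leave open the exact constant in $[\sqrt2,2]$.

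Our bounds are worst-case, and several lower bounds use very small $\alpha$. For fixed $\alpha$, bounded values and large expected welfare, concentration already makes the expectation maximizer nearly optimal. We report no experiments.

## B Proofs

### B.1 Proof of Lemma 2.3

At each agent and each item, link incident edges of $A\setminus B$ one-to-one with incident edges of $B\setminus A$, forming as many links as possible. Link each edge of $A\cap B$ to itself. Every edge has at most two links.

For $B'\subseteq B$, let $L(B')\subseteq A$ be the edges linked to $B'$. We claim that $A'=(A\setminus L(B'))\cup B'$ is a partial allocation. There are two kinds of vertex.

- If $A\setminus B$ has at least as many incident edges as $B\setminus A$, every new edge displaces its partner at that vertex. The degree in $A'$ is at most the degree in $A$.
- Otherwise every incident edge of $A\setminus B$ has a partner there, and $A'$ contains at most one of the two. The degree in $A'$ is at most the degree in $B$.

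By Assumption 2.1 and $h\ge0$, we have $h(A')\le h(A)$. The union defining $A'$ is disjoint, so $h(B')\le h(L(B'))$.

Since this holds for every $B'$, the weighted Hall theorem [8] gives nonnegative masses on the links that total exactly $h_f$ at each $f\in B$ and at most $h_e$ at each $e\in A$.

Let $J'_f$ consist of the links at $f$. Let $J_e$ consist of the links at $e$, padded with dummy pieces to size two. Finally, increase masses within each $J_e$ until they total $h_e$. ∎

### B.2 Proof of Proposition 3.1

Write $R_r$ for robust USW, and first let all $\sigma_e=1$. Let $A$ maximize $h$, and apply Lemma 2.3 to a rival $B$. Choose $v\in\mathcal V_r$ attaining $R_r(A)$. We may assume $v\le\bar v$, by taking coordinatewise minima.

For $j\in J_e$, set $b_j=\sqrt{y_j}$ and $x_j=b_jv_e/\bar v_e$, with $x_j=0$ if $\bar v_e=0$. In Euclidean norm,

$$\|x_{J_e}\|=v_e,\qquad \|(b-x)_{J_e}\|=\bar v_e-v_e .$$

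Hence $\|b-x\|\le r$.

Define $v'_f=\min(\bar v_f,\|x_{J'_f}\|)$ for $f\in B$, and $v'=\bar v$ elsewhere. Since $\bar v_f\le\|b_{J'_f}\|$, the triangle inequality gives

$$0\le\bar v_f-v'_f\le\|(b-x)_{J'_f}\| .$$

The sets $J'_f$ are disjoint, so $v'\in\mathcal V_r$. Therefore

$$R_r(B)\le\sum_{f\in B}v'_f\le\sum_{j\in J}x_j\le\sqrt2\sum_{e\in A}\|x_{J_e}\|=\sqrt2\,R_r(A).$$

For general scales, apply this to the coordinates $v_e/\sigma_e$. The original welfare lies between $\sigma_{\min}$ and $\sigma_{\max}$ times the rescaled welfare, which gives the stated ratio.

We have $R_r(B)>0$ exactly when $r^2<h(B)$. Thus only maximizers of $h$ have a finite ratio.

For tightness, take the path instance with $\bar v_e=\sigma_e=\sigma_{\max}$ on the outer edges. Give the middle edge scale $\sigma_{\min}$ and center $(\sqrt2+\varepsilon)\sigma_{\min}$. It is the unique maximizer of $h$, and its ratio at $r=0$ tends to $\sqrt2\,\sigma_{\max}/\sigma_{\min}$ as $\varepsilon\to0$. ∎

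### B.3 Proof of Proposition 3.2

Let $T\ge0$ be the excess of $\Gamma$ over the minimum possible cross-entropy. Setting $v_e=0$ costs nothing when $p_e\le1/2$. Otherwise, lowering $v_e$ from 1 costs $h_e(1-v_e)$. Robust USW is therefore

$$R_T(A)=\min\Big\{\sum_{e\in A}v_e:\ v\in[0,1]^A,\ \sum_{e\in A}h_e(1-v_e)\le T\Big\}.$$

Let $A$ maximize $h$, let $v$ attain this minimum, and apply Lemma 2.3 to a rival $B$. Put $x_j=v_e$ for $j\in J_e$ and $v'_f=\max_{j\in J'_f}x_j$, where an empty maximum is zero. Then

$$\sum_{f\in B}h_f(1-v'_f)\le\sum_jy_j(1-x_j)\le T,\qquad \sum_{f\in B}v'_f\le\sum_jx_j=2R_T(A).$$

Thus $R_T(B)\le2R_T(A)$.

Since $R_T(B)>0$ exactly when $T<h(B)$, only maximizers of $h$ have a finite ratio. The path with weights $1,3,1$ gives ratio 2 at $T=0$. ∎

### B.4 Proof of Proposition 3.3

Take two agents, each forming a group, with no lower bounds and nonbinding upper bounds. There are $k$ shared unit-capacity items, with $h_e=1$ for both agents. Agent 2 also has a private item with $h_e=k$.

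The minima over valuations and over groups commute, so robust GESW is the smaller of the agents' robust utilities. When $r^2$, or $T$, lies in $(k-1,k)$, exactly one allocation has positive value. It gives all shared items to agent 1 and the private item to agent 2. No other allocation can have a finite ratio.

At level zero this allocation has value $\sqrt k$ for the ball and 1 for the cross-entropy set. An even split has value $k/2$. ∎

### B.5 Proof of Proposition 3.4

USW is the one-group case of GESW, up to scaling, so we prove the upper bound for GESW.

**Setup.** Let $d=nm\ge2$, and discard edges at vertices of capacity zero. Let $P\subseteq[0,1]^E$ be the polytope defined by the upper bounds. It contains $\mathbf 1/d$. Its vertices are partial allocations, so each of its points is dominated by a point of $\operatorname{conv}\mathcal A$. We may therefore work in $P$.

The objective is $F_r(a)=\min_G R_{G,r}(a)/|G|$, where

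$$R_{G,r}(a)=\min\{a_G\cdot v:\ v\ge0,\ \|v-\bar v_G\|\le r\}.$$

It is monotone and positively homogeneous in $a$. Put $t(r)=\max_{a\in P}F_r(a)$. It suffices to find a vector in $O(\log d)\,P$ whose value is at least $t(r)$ for every $r$.

If some $\bar v_G=0$, there is nothing to prove. Otherwise rescale so that $\min_G\|\bar v_G\|=1$. Then $t(r)\le\sqrt d$, and only $r<1$ matters. Define

$$u_G=\frac{\bar v_G}{\|\bar v_G\|},\qquad \delta_G(r)=\|\bar v_G\|-r,\qquad \mu_G(r)=\frac{|G|\,t(r)}{\delta_G(r)} .$$

By Cauchy–Schwarz,

$$a_G\ge\lambda u_G\quad\Longrightarrow\quad R_{G,r}(a)\ge\lambda\delta_G(r). \tag{1}$$

**Large optimal values.** Let $t_0=d^{-6}/2$. For each integer $i\ge0$ with $2^it_0\le t(0)$, let $a^i$ be optimal at the largest radius where $t(r)\ge2^it_0$. This radius exists by continuity. There are $O(\log d)$ indices. Since $F_r$ is nonincreasing in $r$, the vector $2\sum_ia^i$ has value at least $t(r)$ whenever $t(r)\ge t_0$.

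**Small optimal values.** Call $G$ *tight at $r$* if $\delta_G(r)\le d^{-4}/2$. If $t(r)<t_0$ and $G$ is not tight, (1) gives

$$R_{G,r}(\mathbf 1/d)\ge\delta_G(r)/d\ge|G|\,t(r).$$

Now let $G$ be tight at $r$, and let $a$ be optimal at $r$. Consider an edge $e$ of $G$ with $u_e\ge d^{-2}$, and put $x=2\delta_G/u_e$. Then $x\le u_e\le\bar v_e$. The vector equal to $x$ at $e$ and zero on the other edges of $G$ has squared distance from $\bar v_G$ equal to

$$\|\bar v_G\|^2-2x\bar v_e+x^2\le\|\bar v_G\|^2-2\delta_G\|\bar v_G\|\le r^2 .$$

Hence $|G|t(r)\le a_ex$, that is, $\mu_Gu_e\le2a_e$.

Some entry of $u_G$ is at least $d^{-1/2}$, so $\mu_G\le2\sqrt d$. Entries below $d^{-2}$ therefore satisfy $\mu_Gu_e\le2/d$. Putting zeros on the other groups, we conclude that

$$\big(\mu_G(r)u_G\big)_{G\text{ tight at }r}\in4P. \tag{2}$$

Let $\lambda_G$ be the supremum of $\mu_G(r)$ over the radii $r<1$ at which $G$ is tight, or zero if there are none. Put $b=(\lambda_Gu_G)_G$. By (1), the vector $b+\mathbf 1/d$ has value at least $t(r)$ whenever $t(r)<t_0$.

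It remains to bound $b$. Each upper bound defining $P$ has the form $w\cdot a\le1$ with $w\in[0,1]^E$. Fix one. Order the groups by increasing $\|\bar v_G\|$, and set

$$\ell_G=|G|\,w_G\cdot u_G,\qquad L_G=\sum_{G'\le G}\ell_{G'}\le d^2 .$$

If $G$ is tight at $r$, then every earlier group $G'$ is tight and has $\delta_{G'}\le\delta_G$. So (2) gives $(t(r)/\delta_G)L_G\le4$. Combining this with $\mu_G\le2\sqrt d$ yields $(\lambda_G/|G|)(L_G+1/d)\le6$. Therefore

$$w\cdot b\le6\sum_G\frac{\ell_G}{L_G+1/d}\le6\int_0^{d^2}\frac{ds}{s+1/d}=6\ln(1+d^3).$$

The vector $2\sum_ia^i+b+\mathbf 1/d$ thus lies in $O(\log d)\,P$ and serves every radius.

**Lower bound.** Take one agent of capacity one. For $j=1,\dots,L$, layer $j$ has $16^j$ items with center $2^{-j}$. Let $r_j=2^j/\sqrt3$.

At radius $r_j$, the uniform allocation on layer $j$ has value at least $2^{-j}-r_j4^{-j}\ge0.4\cdot2^{-j}$. The same radius lets the adversary zero all earlier layers, since $\sum_{i<j}4^i\le r_j^2$. An allocation with mass $x_i$ on layer $i$ and ratio $\rho$ must therefore satisfy

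$$0.4\le\rho\sum_{i\ge j}2^{j-i}x_i\qquad\text{for every }j .$$

Summing over $j$ gives $0.4L\le2\rho$, and $L=\Theta(\log m)$. ∎

### B.6 Proof of Proposition 4.1

Apply Lemma 2.3. Give the pieces independent variables $Z_j\sim\operatorname{Bernoulli}(1-e^{-y_j})$, and put $W_e=\max_{j\in J_e}Z_j$. The $W_e$ are independent with laws $\operatorname{Bernoulli}(p_e)$, so their sum has the law of $S_A$.

The variables $\max_{j\in J'_f}Z_j$, $f\in B$, are also independent, with success probabilities at least $p_f$. Hence

$$S_B\ \preceq_1\ \sum_{f\in B}\max_{j\in J'_f}Z_j\ \le\ \sum_{j\in J}Z_j\ \le\ 2\sum_{e\in A}W_e .$$

This proves (a).

For (b), let $J_e=\{j,k\}$ and $p_e>0$. The AM–GM inequality gives $e^{-y_j}+e^{-y_k}\ge2\sqrt{1-p_e}$. Therefore

$$\mathbb E[Z_j+Z_k\mid W_e]=\frac{2-e^{-y_j}-e^{-y_k}}{p_e}\,W_e\le\frac{2}{1+\sqrt{1-p_e}}\,W_e .$$

Edges with $p_e=0$ contribute nothing. Put $c=2/(1+\sqrt{1-\bar p})$. Conditioning on all the $W_e$, Jensen's inequality gives $\mathbb Ef(\sum_jZ_j)\le\mathbb Ef(c\sum_eW_e)$ for every increasing concave $f$. This proves (b).

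For tightness, take many disjoint path instances with middle probability $\bar p$ and outer probability $p'$ just below $1-\sqrt{1-\bar p}$. The middle edges form the only hazard allocation. By the law of large numbers, its ratio against the outer edges tends to $2p'/\bar p$ at any fixed $\alpha$, for both percentiles and CVaR. This is arbitrarily close to $c$, and $c\to2$ as $\bar p\to1$. ∎

### B.7 Proof of Proposition 4.2

**Upper bound.** For a threshold $t$, the sets $\{\alpha:F_\alpha(B)\ge t\}$, $B\in\mathcal A$, are upward closed and hence nested. So one allocation reaches $t$ at every level where any allocation does.

Put $\varepsilon=1-1/\rho$, and take such an allocation for each threshold $\varepsilon\rho^i\le N$, $i\ge0$. These $O(\log N)$ allocations cover all levels with optimum at least $\varepsilon$. That settles percentiles, which are integers.

For CVaR, add a hazard allocation $A$. Suppose $\operatorname{CVaR}_\alpha[S_B]\le\varepsilon$, and write $\pi_i=\Pr[S_B=i]$. Since $\Pr[S_A=0]\le\pi_0$,

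$$\operatorname{CVaR}_\alpha[S_A]\ge(\alpha-\pi_0)_+/\alpha .$$

If $\alpha\le\pi_0+\pi_1$, the right side equals $\operatorname{CVaR}_\alpha[S_B]$. Otherwise, monotonicity in $\alpha$ gives $\pi_1/(\pi_0+\pi_1)\le\varepsilon$. Thus

$$\mathbb ES_B\le\sum_{f\in B}\frac{p_f}{1-p_f}=\frac{\pi_1}{\pi_0}\le\rho-1 .$$

Conditioning on the first successful edge shows that $\mathbb E[S_B\mid S_B>0]\le1+\mathbb ES_B\le\rho$. Hence $\operatorname{CVaR}_\alpha[S_B]\le\rho(\alpha-\pi_0)/\alpha\le\rho\operatorname{CVaR}_\alpha[S_A]$.

**A limiting model.** Let $h_e=\beta w_e$ with positive integers $w_e$. For an integer $T\ge0$, put $\alpha_T=e^{-\beta(T+1/2)}$. Let $K_T(A)$ be the fewest edges that can remain after deleting from $A$ edges of total $w$-weight at most $T$. As $\beta\to\infty$,

$$\Pr[S_A\le K_T(A)]\ge e^{-\beta T}>\alpha_T,\qquad \Pr[S_A<K_T(A)]\le2^{|A|}e^{-\beta(T+1)}=o(\alpha_T).$$

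So the percentile and the CVaR of $S_A$ at $\alpha_T$ both tend to $K_T(A)$. By a union bound, those of $\min_GS_{A_G}$ tend to $\min_GK_T(A_G)$. We use finitely many levels and allocations, so a lower bound on menu size in the limit also holds for large $\beta$.

**Lower bound.** Put $\eta=1/\rho-1/2>0$, and choose an integer $D>4$ with $12/(D-4)\le\eta$. For $j=1,\dots,L$, layer $j$ consists of $n_j=D^{L-j}$ disjoint path instances with outer weight $4^j$ and middle weight $3\cdot4^j$. Let

$$T_j=\sum_{i<j}3\cdot4^in_i .$$

Consider the allocation using middle edges below layer $j$ and outer edges elsewhere. Its edges below layer $j$ are its lightest and weigh exactly $T_j$. Its value at $T_j$ is therefore at least $2n_j$.

Suppose $A$ is within a factor $\rho$ of optimal at $T_j$. Let $d_j$ count the paths in layer $j$ whose middle edge is not in $A$. All edges of $A$ below layer $j$ can be deleted, so

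$$(1+2\eta)n_j\le K_{T_j}(A)\le n_j+d_j+\frac{2n_j}{D-1}\le(1+\eta)n_j+d_j .$$

Thus $d_j\ge\eta n_j$. Each of these paths forfeits weight at least $4^j$, and so

$$w(A)\le T_{j+1}-\eta4^jn_j+\frac{12\cdot4^jn_j}{D-4}\le T_{j+1}.$$

Consequently $A$ has value zero at every later $T_i$. No allocation serves two of the $L$ levels. Since $N\le D^L$, the menu has size $\Omega(\log N)$. ∎

### B.8 Proof of Proposition 4.3

We reduce from Partition, with positive integers $w_1,\dots,w_k$, $k\ge2$, of sum $W$. Put $c=6k+1$ for percentiles and $c=6k+2$ for CVaR.

The polynomial $Q(z)=(1+z)(1+2z)(1+3z)/24$ is the generating function of a sum of Bernoulli variables with probabilities $1/2$, $2/3$ and $3/4$. Let $Q_x$ be the cubic determined by

$$Q_x(1)=1,\qquad Q_x(z)\equiv Q(z)\,e^{x(z-cz^2)}\pmod{z^3}.$$

Set $\delta=\varepsilon_0/(kcW)$ for a sufficiently small absolute rational constant $\varepsilon_0$. The coefficients of $Q_{\pm\delta w_i}$ are within factors $1\pm O(\varepsilon_0/k)$ of those of $Q$. Since $Q$ has simple negative roots, so do these cubics. Each is therefore the generating function of three Bernoulli variables with probabilities close to $1/2$, $2/3$ and $3/4$.

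For each $i$, create a six-cycle whose two perfect matchings realize $Q_{\delta w_i}$ and $Q_{-\delta w_i}$. Arrange that opposite edges approximate different base probabilities. The only other maximal matchings are pairs of opposite edges. At $\varepsilon_0=0$, their distribution functions strictly exceed that of a perfect matching at $0$, $1$ and $2$. They thus remain stochastically dominated for small $\varepsilon_0$, and we may restrict attention to perfect matchings.

A perfect matching corresponds to signs $s_i=\pm1$. Put $x=\delta\sum_is_iw_i$. Its generating function is $Q^ke^{x(z-cz^2)}$ modulo $z^3$. Writing $24^kQ^k=1+6kz+bz^2+\cdots$ and $\pi_i=\Pr[S_A=i]$, we obtain

$$24^k(\pi_0,\pi_1,\pi_2)=\big(1,\ \ 6k+x,\ \ b+(6k-c)x+x^2/2\big).$$

Let $\pi=24^{-k}(1+6k+b)$. In a yes-instance, $x=0$ is attainable. In a no-instance, $|x|\ge\delta$ always.

*Percentiles.* Here $\Pr[S_A\le2]=\pi+24^{-k}x^2/2$. At $\alpha=\pi+24^{-k}\delta^2/4$, the optimum is at least 3 in a yes-instance and at most 2 in a no-instance.

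*CVaR.* Take $\alpha=1.1\pi$. The polynomial $Q^k$ describes $3k\ge6$ trials with odds at least one, so its first four coefficients are nondecreasing. In particular, the fourth is at least $\pi/3$. For small $\varepsilon_0$, every perfect matching therefore satisfies $\Pr[S_A\le2]<\alpha<\Pr[S_A\le3]$. Hence

$$\alpha\operatorname{CVaR}_\alpha[S_A]=3\alpha-3\pi_0-2\pi_1-\pi_2=C-24^{-k}x^2/2,$$

where $C$ is a computable constant independent of the signs. The optimum again decides Partition.

The edge probabilities come from roots of rational cubics, and the gaps are at least $2^{-\mathrm{poly}}$ in the input length. Computing the probabilities to polynomially many bits preserves both reductions. ∎

### B.9 Proof of Proposition 4.4

Let $A$ be a hazard allocation, and apply Lemma 2.3 to a rival $B$. Give the pieces independent variables $Y_j$ with the laws of $X_{y_j}$.

By monotonicity and the definition of $c_1$, we have $v_f\preceq c_1\sum_{j\in J'_f}Y_j$ for $f\in B$. Missing pieces are padded with $X_0=0$. Likewise, $\sum_{j\in J_e}Y_j\preceq c_2v_e$ for $e\in A$. Closure under independent sums gives

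$$S_B\preceq c_1\sum_{j\in J}Y_j\preceq c_1c_2S_A .$$

Conversely, take the path instance with outer hazards $y,z>0$ and middle hazard $h$. Only a hazard allocation can be $\rho$-universal. So $h>y+z$ forces $X_y+X'_z\preceq\rho X_h$, while $h<y+z$ forces $X_h\preceq\rho(X_y+X'_z)$.

Let $h\to y+z$ from either side. The order $\preceq_1$ is closed under convergence in distribution. For $\preceq_2$, bounded convergence of the percentiles on $(0,\alpha]$ shows that $\operatorname{CVaR}_\alpha[X_h]$ is continuous in $h$. The cases $y=0$ or $z=0$ are trivial. ∎

### B.10 Proof of Corollary 4.5

Let $\gamma$ be standard Gaussian measure on $\mathbb R^2$, and suppose a closed set $K$ has $\gamma(K)=\Phi(s)$. We use the isoperimetric inequality [3] and the shift inequality [13]. They state, for $t\ge0$ and $w\in\mathbb R^2$, that

$$\gamma\{x:\operatorname{dist}(x,K)\le t\}\ge\Phi(s+t),\qquad \gamma(K+w)\le\Phi(s+\|w\|).$$

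Rescale to $\sigma=1$. Write $X_y=(\mu_1+Z_1)_+$ and $X'_z=(\mu_2+Z_2)_+$, and let $K=\{x:x_1\le-\mu_1,\ x_2\le-\mu_2\}$. Then $\gamma(K)=e^{-y-z}$. With $\Phi(s)=\gamma(K)$, we have $\Pr[X_{y+z}\le t]=\Phi(s+t)$ for $t\ge0$.

Since $X_y+X'_z\le\sqrt2\operatorname{dist}(Z,K)$, isoperimetry gives $c_2\le\sqrt2$. The shift inequality gives

$$\Pr[X_y+X'_z\le t]\le\gamma\big(K+(t,t)\big)\le\Pr[X_{y+z}\le\sqrt2\,t],$$

so $c_1\le\sqrt2$. Proposition 4.4 yields ratio 2. As $h\to\infty$, $X_h/\sqrt{2h}\to1$ in mean. Taking $y=z\to\infty$ shows $c_2\ge\sqrt2$ for both orders.

For uniform noise, take $y=z=\ln(1/\delta)$ with $\delta$ small. Then $\operatorname{CVaR}_\delta[X_{2y}]\le\delta$, whereas

$$\operatorname{CVaR}_\delta[X_y+X'_y]\ge\tfrac12\,\nu_{\delta/2}[\max(X_y,X'_y)]=\tfrac12\big(\sqrt{\delta/2}-\delta\big).$$

Letting $\delta\to0$ gives $c_2=\infty$ for both orders. ∎

### B.11 Proof of Proposition 4.6

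Use the limiting model of B.7. Two agents, each forming a group, share $N$ unit-capacity items and face no other constraints. Edges have weight 1 at agent 1 and weight $N+1$ at agent 2.

Let $T=N-2k$ with $1\le k\le N/2$. An allocation giving $x$ items to agent 2 has limiting GESW at most $\min(x,(2k-x)_+)$, with equality if agent 1 receives the rest. The optimum is $k$. Ratio $\rho$ therefore requires $x\in[k/\rho,2k)$.

These intervals are disjoint for $k=1,q,q^2,\dots$, where $q=\lceil2\rho\rceil$. More than $\log_q(N/2)$ of these values of $k$ are at most $N/2$, and each needs its own allocation. ∎

### B.12 Proof of Corollary 4.7

Let $A$ be the union of the hazard allocations, and let $B$ respect the quotas. By Proposition 4.1(a), each group's two totals can be coupled so that $S_{B_G}\le2S_{A_G}$. Take these couplings independently across groups. Both utility vectors then have their correct joint laws. Monotonicity and homogeneity show that the welfare of $B$ is almost surely at most twice that of $A$. ∎
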